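\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\left[#1\right]_T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The limits of uncertainty damping by memoryless feedback in Fokker-Planck models of tumour growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback therapy that ignores the growth parameters of the patient can still reduce the variance of the mean tumour volume with respect to these parameters. We determine how far this effect can be pushed in the Fokker-Planck model of Medaglia et al. We allow signed, locally Lipschitz feedbacks depending on the current volume and on time, measure their long-run effort in the worst case over a compact parameter set, and study the regime in which the volume concentrates at the target. For quadratic effort, the least asymptotic value of $(\text{effort})^2\times\text{variance}$ is an explicit multiple of the residual of an isotonic regression, taken with respect to the pointwise order of the growth laws. For $L^1$ effort the same holds up to an absolute factor. The known selective controls are thus asymptotically optimal when only the carrying capacity is uncertain. For the Gompertz and von Bertalanffy laws calibrated on glioblastoma data they have the optimal rate but not the optimal constant.
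\end{abstract}

\tableofcontents

\section{Introduction}

Kinetic models describe tumour growth through the distribution of volumes generated by many small random transitions. In the quasi-invariant limit they lead to Fokker-Planck equations with Gompertz or von Bertalanffy drift, and a therapy appears as a further drift towards a target volume \cite{PTZ}. Since the growth parameters vary among patients and are poorly known, one would like a single protocol to give nearly the same outcome for all of them.

Medaglia et al.\ \cite{M} studied this question for selective feedbacks with a penalisation $\kappa$. They estimated the distance of the large time mean volume from the target by $O(\kappa)$, so that its variance over the parameters is $O(\kappa^2)$, and they observed damping numerically for a cost of $L^1$ type. Uncertainty damping had been obtained for traffic models in \cite{TZ} and was later extended to epidemic models in \cite{FMZ}. These estimates are upper bounds for particular controls. They leave open whether another protocol could achieve much more with the same effort.

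In this work we answer this question for protocols that depend on the current volume and on time, in the limit where the volume concentrates at the target. The answer is governed by an order relation. If one growth law dominates another at every volume, the two mean volumes remain separated by an explicit amount, inversely proportional to the effort. For quadratic effort this is the only obstruction. Differences between growth laws that cross can be compensated at no additional long-run effort, to leading order, by sending a small, parameter-dependent fraction of the tumours to a volume below the target. The protocol achieves this without access to the parameters.

Some of our tools have close relatives. The lower bound for quadratic effort uses an identity in the spirit of the Fisher information formula for Lyapunov exponents \cite{BBP}; here the drift depends on time and the two trajectories obey different growth laws. The construction is a result of ensemble controllability \cite{LK}. We refer to \cite{EKB} for the controllability of a single Fokker-Planck equation through its drift, and to \cite{BIG} for the design of feedbacks shared by an uncertain family of systems. We borrow the series-parallel amplification of Moore and Shannon \cite{MS}, its use in theorems of Stone-Weierstrass type \cite{J}, and Cover's observation that time-varying rules can test hypotheses with finitely many states \cite{C}. To our knowledge, the optimal constant and its link with isotonic regression are new.

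The paper proceeds as follows. Section \ref{s:model} introduces the model and states the main theorem. Section \ref{s:lower} proves the lower bounds, and Section \ref{s:upper} constructs protocols that attain the quadratic one. Section \ref{s:data} applies the result to the calibrated growth laws of \cite{M}.

\section{Controlled tumour growth with uncertain parameters}\label{s:model}

\subsection{The model and the admissible protocols}

Let the uncertain parameter $\z$ have law $\rho$ on a compact set $Z\subset\R^d$. We write $\mathbb E_\z$ and $\Var_\z$ for expectation and variance under $\rho$. The distribution $f(\z,x,t)$ of the volume $x>0$ evolves by
\[
\partial_t f=\partial_x\Big[-\big(x\Phi(x,\z)+S(x)u(x,t)\big)f+\frac{\sigma^2}{2}\partial_x(x^2f)\Big],
\]
where $\sigma>0$ is known and the selective function is $S(x)=1$ or $S(x)=\sqrt x$. More precisely, $f$ is the law of the solution of
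\begin{equation}\label{eq:sde}
dX=\big(X\Phi(X,\z)+S(X)u(X,t)\big)dt+\sigma X\,dW.
\end{equation}
We denote by $\langle\cdot\rangle$ the expectation at fixed $\z$, and by $m(\z,t)=\langle X_t\rangle$ the mean volume.

Throughout, $\Phi$ and $\partial_x\Phi$ are continuous on $(0,\infty)\times Z$ and $\partial_x\Phi\le0$. The law of $X_0$ does not depend on $\z$, and $X_0$ and $|\log X_0|$ have finite moments of every positive order. This covers the Gamma initial data and the growth laws
\begin{equation}\label{eq:Phi}
\Phi(x,\z)=\frac{\mu}{2\delta}\Big(1-\Big(\frac{x}{x_L}\Big)^\delta\Big),\qquad \mu,x_L>0,\quad |\delta|\le1,
\end{equation}
of \cite{M}, including the Gompertz limit $\delta=0$.

A \emph{protocol} is a real Borel function $u(x,t)$, independent of $\z$, which is bounded and Lipschitz in $x$ on compact subsets of $(0,\infty)\times[0,\infty)$. We also require that $X$ stays in $(0,\infty)$ for each $\z$, and that $m$ is bounded on $Z\times[0,T]$ for each $T$. Pulsed schedules and feedbacks with a dead zone are allowed. So are rules triggered by the cohort average $\mathbb E_\z[m(\z,t)]$, which is a function of time.

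Fix a target $x_d>0$ and write $\overline{a}=\limsup_{T\to\infty}T^{-1}\int_0^Ta(t)\,dt$. For $p=1,2$, the effort, the distance from the target and the residual variability of a protocol are
\[
\E_p(u)=\sup_{\z\in Z}\Big(\overline{\langle|u(X_t,t)|^p\rangle}\Big)^{2/p},\qquad
G(u)=\sup_{\z\in Z}\overline{\langle(X_t-x_d)^2\rangle},\qquad
V(u)=\overline{\Var_\z m(\z,t)}.
\]
The controlled Fokker-Planck equation of \cite{M} corresponds to
\[
u_\kappa(x)=-S(x)(x-x_d)/\kappa.
\]

\subsection{Ordered growth laws and the optimal constant}

We write $\z\preceq\z'$ if $\Phi(x,\z)\le\Phi(x,\z')$ for all $x>0$. A function $h$ is \emph{isotone} if $h(\z)\le h(\z')$ whenever $\z\preceq\z'$. Let $\mathcal H$ be the convex cone of continuous isotone functions on $Z$, and set
\[
b(\z)=x_d\Phi(x_d,\z),\qquad K=\frac{\sigma^2x_d^2}{2S^2(x_d)},\qquad V_*=\inf_{h\in\mathcal H}\Var_\z(b+h).
\]
Thus $V_*$ is the squared distance in $L^2(\rho)$ from $-b$ to $\mathcal H$, that is, the residual of an isotonic regression. The best trade-off available near the target is
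\[
\Lambda_p=\lim_{\gamma\to0^+}\ \inf\big\{\E_p(u)^2\,V(u):\ G(u)\le\gamma,\ \E_p(u)<\infty\big\}.
\]

\begin{theorem}\label{th:main}
Under the above assumptions,
\[
\Lambda_2=K^2V_*,\qquad \tfrac1{81}K^2V_*\le\Lambda_1\le K^2V_*.
\]
Moreover, for every $h\in\mathcal H$ there are protocols $u^h_\kappa$ such that, as $\kappa\to0^+$,
\begin{equation}\label{eq:attain}
G=O(\kappa),\qquad \kappa\,\E_2\to\frac{\sigma^2x_d^2}{2},\qquad \E_2^2\,V\to K^2\Var_\z(b+h).
\end{equation}
The feedbacks $u_\kappa$ satisfy \eqref{eq:attain} with $h=0$.
\end{theorem}

Since $\E_1\le\E_2$, the upper bounds on $\Lambda_p$ follow from \eqref{eq:attain}. In the proofs we use the variable $y=\log(x/x_d)$. With $D=\sigma^2/2$, equation \eqref{eq:sde} becomes
\begin{equation}\label{eq:Y}
dY=\big(\phi_\z(Y)+v(Y,t)\big)dt+\sigma\,dW,\qquad \phi_\z(y)=\Phi(x,\z)-D,\qquad v=\frac{S(x)}{x}\,u.
\end{equation}
The process $Y-\sigma W$ solves an ordinary differential equation, so comparison and continuous dependence hold path by path.

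We also use the following regularity result \cite[Chapters 6 and 8]{BKRS}. A probability solution of a Fokker-Planck equation on $\R$ with constant positive diffusion and locally bounded drift has, for $t>0$, a positive continuous density whose space derivative is locally square integrable in $(y,t)$.

\section{Lower bounds on the residual variability}\label{s:lower}

\subsection{Reduction to ordered pairs}

Set $K_2=K$ and $K_1=K/9$.

\begin{proposition}\label{pr:pair}
Let $p\in\{1,2\}$ and $\epsilon>0$. There is $\gamma>0$ such that every protocol with $G(u)\le\gamma$ and $\E_p(u)<\infty$ satisfies, for all $\z\preceq\z'$,
\begin{equation}\label{eq:pair}
\frac{\E_p(u)}{K_p}\,\liminf_{T\to\infty}\frac1T\int_0^T\big(m(\z',t)-m(\z,t)\big)dt\ \ge\ b(\z')-b(\z)-\epsilon.
\end{equation}
\end{proposition}

We first show that this gives $\Lambda_p\ge K_p^2V_*$. Let $u$ be as in the proposition, with $V(u)<\infty$. By Jensen's inequality the functions
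\[
\frac{\E_p(u)}{K_pT}\int_0^T\big(m(\cdot,t)-\mathbb E_\z[m(\z,t)]\big)dt
\]
have a weak limit point $m_*\in L^2(\rho)$ as $T\to\infty$, with $\|m_*\|\le\E_p\sqrt V/K_p$. By Mazur's lemma, convex combinations taken at arbitrarily large times converge to $m_*$ pointwise on a Borel set $Z_0$ of full measure. Hence $h_0=m_*-b$ satisfies
\begin{equation}\label{eq:almost}
h_0(\z)\le h_0(\z')+\epsilon\qquad\text{for }\z\preceq\z'\text{ in }Z_0.
\end{equation}

We claim that $h_0$ is within $\epsilon$ of $\mathcal H$ in $L^2(\rho)$. Truncation preserves \eqref{eq:almost}, so we may assume $|h_0|\le A$. By Lusin's theorem, $h_0$ is continuous on a compact set $Z_1\subset Z_0$ of measure arbitrarily close to one. Let $(x_j)$ be dense in $(0,\infty)$ and define
\begin{gather*}
\varrho(\z,\z')=\sum_j2^{-j}\min\big\{1,(\Phi(x_j,\z)-\Phi(x_j,\z'))_+\big\},\\
h_k(\z')=\max\Big\{-A,\ \max_{\z\in Z_1}\big(h_0(\z)-k\varrho(\z,\z')\big)\Big\}.
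\end{gather*}
Then $h_k\in\mathcal H$ and $|h_k|\le A$. For $\z'\in Z_1$, the sequence $h_k(\z')$ decreases to $\max\{h_0(\z):\z\in Z_1,\ \z\preceq\z'\}$, which lies between $h_0(\z')$ and $h_0(\z')+\epsilon$. This proves the claim. Therefore $\sqrt{V_*}\le\E_p\sqrt V/K_p+\epsilon$, and the lower bounds of Theorem \ref{th:main} follow.

\medskip
We now prove Proposition \ref{pr:pair} by contradiction. Suppose that \eqref{eq:pair} fails for protocols $u_n$ with $G(u_n)\to0$ and pairs $\z_n\preceq\z'_n$. We drop the index $n$ and write $\E=\E_p(u_n)$. All limits refer to $n\to\infty$, and constants $C$ do not depend on $n$.

Let $\Delta=\phi_{\z'}-\phi_\z\ge0$. The failure of \eqref{eq:pair} implies $x_d\Delta(0)>\epsilon$, so along a subsequence $\Delta(0)\to\Delta_0>0$. Fix $\theta\in(0,\Delta_0)$, and then $r>0$ so small that $\Delta\ge\theta$ on $J=[-r,r]$ for large $n$. On $J$ we have
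\[
|v|\le s|u|,\qquad s=e^rS(x_d)/x_d,\qquad D/s^2=Ke^{-2r}.
\]
Let $Y\le\tilde Y$ solve \eqref{eq:Y} for $\z$ and $\z'$ with the same noise and initial value, and put
\[
g(y,t)=\Prob(Y_t\le y<\tilde Y_t),\qquad\text{so that}\qquad m(\z',t)-m(\z,t)=x_d\int_\R g\,e^y\,dy.
\]

For each $n$ there are arbitrarily large horizons $T\ge n$ with the following properties. Inequality \eqref{eq:pair} fails for the average over $[0,T]$. For both parameters, the averages over $[0,T]$ of $\langle|u|^p\rangle$ and $\langle(X-x_d)^2\rangle$ are at most $\E^{p/2}+1$ and $G+1/n$. We take such a $T$ and write
\[
\av{a}=\frac1T\int_1^Ta(t)\,dt,\qquad M=\av{\int_Jg\,dy}.
\]
Then $e^{-r}\E M\le K_p(\Delta(0)-\epsilon/x_d)$, and the time-averaged law of $Y$ tends to $\delta_0$. It suffices to prove
\begin{equation}\label{eq:goal}
\liminf\ \E M\ge K_p\,\theta\,e^{-2r},
\end{equation}
since this is a contradiction when $\theta$ is close to $\Delta_0$ and $r$ is small.

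We observe that $\E\to\infty$. Indeed, let $\chi\in C_c^\infty((-r,r))$ equal $y^2$ near the origin. Averaging It\^o's formula for $\chi(Y)$ gives $2D\le s\|\chi'\|_\infty\liminf(\sqrt\E+1)$, and $\|\chi'\|_\infty$ can be made arbitrarily small.

\subsection{The case $p=2$}

In this subsection $f$ and $\tilde f$ denote the densities of $Y$ and $\tilde Y$, primes denote $\partial_y$, and $\beta=\phi_\z+v$. It\^o's formula, applied to test functions with compactly supported derivative, gives
\begin{equation}\label{eq:fg}
\partial_tf=Df''-(\beta f)',\qquad \partial_tg=Dg''-\beta g'+\Delta\tilde f,\qquad g'=f-\tilde f.
\end{equation}
The regularity recalled above justifies the computations that follow. Choose $\zeta\in C_c^\infty((-r,r))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-r/2,r/2]$. Set $w=\zeta^4$ and $I(t)=\int w(f')^2/f\,dy$.

\paragraph{The effort bounds the Fisher information.} From \eqref{eq:fg},
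\begin{equation}\label{eq:ent}
\frac{d}{dt}\int wf\log f=-DI+\int w\beta f'+D\int w''f\log f+\int w'\beta f(1+\log f).
\end{equation}
Since $\|wf\|_\infty\le\int|(wf)'|\le C+\sqrt I$, we have $\zeta\log_+f\le C\log(2+I)$, and hence
\[
\int\zeta^2f(1+|\log f|)^2\le C(1+I)^{1/2}.
\]
Also $|w'|\le C\zeta\sqrt w$, $|w''|\le C\zeta$, and $A:=\av{\int w\beta^2f}\le(1+o(1))s^2\E$. The integral $\int wf\log f$ is bounded below by a constant, and we take $T$ so large that its value at $t=1$, divided by $T$, is at most one. Averaging \eqref{eq:ent} and using the Cauchy-Schwarz and Jensen inequalities, we get
\[
D\av{I}\le\sqrt{A\av{I}}+C(1+\sqrt A)\big(1+\av{I}\big)^{1/4}.
\]
Since $\E\to\infty$, this implies
\begin{equation}\label{eq:fisher}
\av{I}\le(1+o(1))\,s^2\E/D^2.
\end{equation}
The same argument applies to $\tilde f$.

\paragraph{An identity for the gap.} Let $\eta=\E^{-2}$ and $L=\log(g+\eta)$. Then $|L|\le2\log\E$ for large $n$, and
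\[
\partial_tL=DL''+D(L')^2-\beta L'+\frac{\Delta\tilde f}{g+\eta}.
\]
When we differentiate $\int wfL$, the two terms containing $\beta L'$ cancel. After one integration by parts we find
\[
\frac{d}{dt}\int wfL=\int\frac{w\Delta f\tilde f}{g+\eta}+D\int wf\Big(L'-\frac{f'}{f}\Big)^2-DI+\int(\beta w'+Dw'')fL.
\]
The control enters only through the last term, whose average is $O(\sqrt\E\log\E)$. We discard the square and use \eqref{eq:fisher} to obtain
\begin{equation}\label{eq:recip}
\av{\int\frac{wf\tilde f}{g+\eta}}\le(1+o(1))\frac{s^2\E}{\theta D}.
\end{equation}

\paragraph{The two densities overlap.} Let $J_0=[-r/4,r/4]$. For $0<\ell\le r/4$, Taylor's formula for $g(y+\ell)$ gives
\[
\int_{J_0}|f-\tilde f|\le\frac2\ell\int_Jg+\ell\int_{-r/2}^{r/2}\big(|f'|+|\tilde f'|\big).
\]
By $M=O(1/\E)$ and \eqref{eq:fisher}, the choice $\ell=\E^{-3/4}$ makes the average of the right-hand side $O(\E^{-1/4})$. Since $\av{\int_{J_0}f}\to1$ and $(f\tilde f)^{1/2}\ge f-|f-\tilde f|$, the Cauchy-Schwarz inequality yields
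\[
1-o(1)\le\av{\int_{J_0}(f\tilde f)^{1/2}}^2\le(M+r\eta)\av{\int\frac{wf\tilde f}{g+\eta}}.
\]
Together with \eqref{eq:recip}, this proves \eqref{eq:goal} for $p=2$.

\subsection{The case $p=1$}

The $L^1$ effort does not control the Fisher information. We use instead the monotonicity of $Y$ with respect to the noise. Set
\[
\tau=\frac{\sigma^2}{4s^2\E},\qquad \eta=\frac{\theta\sqrt\tau}{\sigma},
\]
both of which tend to zero, and consider the window $[t-\tau,t]$ for $t\ge1$. The standard Gaussian variable $\xi=(W_t-W_{t-\tau})/\sqrt\tau$ is independent of the $\sigma$-algebra $\mathcal G$ generated by the past up to $t-\tau$ and by the Brownian bridge on the window.

For $a\in\R$, let $Y^a$ be the solution on the window that starts from $Y_{t-\tau}$ and has $\xi$ replaced by $a$. It is $\mathcal G$-measurable, and $Y=Y^\xi$. Changing $a$ to $a'$ adds the constant $\sigma(a'-a)/\sqrt\tau$ to the drift, so $Y^a$ increases with $a$. Almost surely it exists on the whole window for almost every $a$, and therefore for every $a$.

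Let $\Omega_t\in\mathcal G$ be the event that $Y^{-4}$ and $Y^4$ stay in $J$. By monotonicity, $\Prob(\Omega_t^c)\,\Prob(\xi>4)$ is at most the probability that $Y$ does not stay in $J$ during the window. By Markov's inequality, applied up to the exit time, the average of the latter probability is at most
\[
\av{\Prob(|Y_{t-\tau}|>r/2)}+C\big(\tau\sqrt\E+\sqrt\tau\big)=o(1).
\]
Thus $\av{\Prob(\Omega_t)}\to1$. Define $H$ by $Y^a_t-Y_{t-\tau}=\sigma\sqrt\tau\,(a+H(a))$. Then $\sigma\sqrt\tau H(\xi)$ is the integral of the drift of $Y$ over the window. If $\varphi$ is the standard Gaussian density, it follows that
\begin{equation}\label{eq:H}
\av{\Big\langle\mathbf 1_{\Omega_t}\int_{-4}^4|H|\varphi\,da\Big\rangle}\le\frac{\sqrt\tau}{\sigma}\big(C+s\sqrt\E\big)=\frac12+o(1).
\end{equation}

On $\Omega_t\cap\{|\xi|\le3\}$ the path $Y^{\xi+\eta}$ stays in $J$, where its additional drift $\theta$ is at most $\Delta$. Hence $Y_t\le Y_t^{\xi+\eta}\le\tilde Y_t$, and
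\[
\int_Jg\,dy\ge\sigma\sqrt\tau\,\Big\langle\mathbf 1_{\Omega_t}\int_{-3}^3\big(\eta+H(a+\eta)-H(a)\big)\varphi(a)\,da\Big\rangle.
\]
The integrand is nonnegative, so we may replace $\varphi$ by a smaller weight. Let $c_0=\sqrt{2/\pi}$, and let $k(a)=c_0\int_{|a|}^3\varphi$ on $[-3,3]$ and $k=0$ elsewhere. The bound $\Prob(\xi>|a|)\le\frac12e^{-a^2/2}$ gives $k\le\varphi$. Moreover,
\[
\int k=c_0^2(1-e^{-9/2}),\qquad |k(a-\eta)-k(a)|\le(1+o(1))\,c_0\eta\,\varphi(a)\mathbf 1_{|a|\le4}.
\]
Moving the shift from $H$ to $k$ and using \eqref{eq:H}, we obtain
\[
M\ge\theta\tau\Big(c_0^2(1-e^{-9/2})-\frac{c_0}{2}-o(1)\Big).
\]
The constant in brackets exceeds $0.23>2/9$, and $\E\tau=Ke^{-2r}/2$. This proves \eqref{eq:goal} for $p=1$ and completes the proof of Proposition \ref{pr:pair}. \qed

\section{Protocols attaining the bound}\label{s:upper}

It remains to prove \eqref{eq:attain}. Set $\lambda=S^2(x_d)/\kappa$. We show that, in the large time limit and uniformly in $\z$,
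\begin{equation}\label{eq:expand}
m=m_\lambda+\frac{b(\z)+h(\z)}{\lambda}+o(\lambda^{-1}),\qquad \langle u^2\rangle=K\lambda+o(\lambda),\qquad \langle(X-x_d)^2\rangle=O(\lambda^{-1}),
\end{equation}
where $m_\lambda$ does not depend on $\z$. These expansions imply \eqref{eq:attain}. We use repeatedly that $\phi_\z(y)\operatorname{sign}(y)\le C$, which follows from $\partial_x\Phi\le0$.

\subsection{The selective feedback}

For $u_\kappa$ we have $v=-\lambda Q'$, where $Q=y+e^{-y}-1$ if $S=1$ and $Q=e^y-y-1$ if $S=\sqrt x$. For large $\lambda$ the diffusion is positive recurrent, and its law converges in total variation to the density proportional to
\[
\exp\Big(\frac1D\int_0^y\phi_\z-\frac\lambda DQ(y)\Big).
\]
It\^o's formula bounds $\langle X_t^4\rangle$ uniformly in $t$ and $\z$, so the three quantities in \eqref{eq:expand} converge to their equilibrium values. We have $\int_0^y\phi_\z\le C|y|$, $Q\ge c\min\{y^2,|y|\}$ and $Q''(0)=1$. Laplace's method therefore applies uniformly in $\z$ and gives, at equilibrium,
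\[
\langle Y\rangle=\frac{\phi_\z(0)-DQ'''(0)/2}{\lambda}+o(\lambda^{-1}),\qquad \langle Y^2\rangle=\frac D\lambda+o(\lambda^{-1}),\qquad \langle|Y|^3e^{4|Y|}\rangle=O(\lambda^{-3/2}).
\]
Since $x_d\phi_\z(0)=b(\z)-Dx_d$, a Taylor expansion at $y=0$ gives \eqref{eq:expand} with $h=0$.

\subsection{Sorting the tumours without knowing their parameters}

A \emph{pulse} is a time-independent control $v\in C_c^\infty(\R)$ applied for a finite time. Let $\mathcal P$ be the space of probability measures on $\R$ with the bounded Lipschitz metric. Let $\mathcal R$ be the closure in $C(Z;\mathcal P)$ of the families of laws of $Y$ produced from the initial law by finitely many pulses.

\begin{proposition}\label{pr:sort}
Let $y_0<y_1$ and let $F:Z\to[0,1]$ be continuous. The family $(1-F(\z))\delta_{y_0}+F(\z)\delta_{y_1}$ belongs to $\mathcal R$ if and only if $F$ is isotone.
\end{proposition}

\begin{proof}
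Necessity follows from comparison. We prove sufficiency in four steps.

\emph{Step 1: transport.} By continuous dependence, each pulse acts continuously on $C(Z;\mathcal P)$ and so preserves $\mathcal R$. As $\tau\to0$, the pulse $v/\tau$ applied for time $\tau$ converges to the time-one flow of $v$, uniformly in $\z$ and locally uniformly in the starting point. Hence $\mathcal R$ is invariant under flows of compactly supported fields.

This has two consequences. First, in a \emph{finite family} $\sum_i\alpha_i(\z)\delta_{y_i}\in\mathcal R$, the atoms can be moved to any positions in the same order. Second, let a family in $\mathcal R$ be cut at finitely many points that carry no mass for any $\z$. Then the mass of each resulting interval can be collected at one of its points. To see this, follow for a long time a field that, on a large interval, points away from the cuts and towards the chosen points. The mass near the cuts or outside the large interval is uniformly small, by compactness of $Z$. In particular, neighbouring atoms can be merged, and the constant family $\delta_0$ belongs to $\mathcal R$.

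\emph{Step 2: coins.} Call a continuous $c:Z\to[0,1]$ a \emph{coin} if the following operation maps finite families in $\mathcal R$ into $\mathcal R$: any one atom, of weight $\alpha$, is replaced by two neighbouring atoms, the lower of weight $(1-c)\alpha$ and the upper of weight $c\alpha$. It suffices to show that $F$ is a coin.

Uniform limits of coins are coins. If $c_1,c_2$ are coins, so are
\begin{equation}\label{eq:ops}
c_1c_2\qquad\text{and}\qquad1-(1-c_1)(1-c_2).
\end{equation}
For the first, split by $c_1$, split the upper atom by $c_2$, and merge the two lower atoms. The second is symmetric.

Constants are also coins. Apply the zero pulse for time $\tau$. Cut halfway between the original atoms and at $y_i+\sigma\sqrt\tau a$, where $y_i$ is the atom to be split. Collect the masses, move them to fixed positions, and let $\tau\to0$. This gives the coin $\Prob(\xi>a)$, with $\xi$ standard Gaussian.

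\emph{Step 3: if $\z\not\preceq\z'$, some coin has $c(\z)>c(\z')$.} There is a bounded open interval $O$ on which $\phi_\z>\phi_{\z'}$. Move the atom to be split to the midpoint of $O$ and all the others outside $\overline O$. Choose a finite set of walls, containing $\partial O$ and disjoint from $O$, that separates all the atoms. Let $v_*$ be compactly supported, smooth away from the walls, and equal to $\sigma^2/(y-y_*)$ near each wall $y_*$. Its restriction to $O$ is fixed independently of the family.

The scale density behaves like $|y-y_*|^{-2}$ near a wall, so by Feller's test no wall is reached. The trajectories for all parameters lie between those obtained with $\min_Z\phi_\z$ and $\max_Z\phi_\z$, which keep a positive distance from the walls up to time one. Smoothing $v_*$ in shrinking neighbourhoods of the walls therefore gives pulses whose time-one laws converge to those of $v_*$, in total variation and uniformly on $Z$. Hence the latter laws form an atomless family in $\mathcal R$.

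Cutting at the walls and at a point $\vartheta\in O$ shows that $c=\Prob(Y_1>\vartheta)$ is a coin, where $Y$ starts at the midpoint of $O$. By strict comparison, $Y_1$ is almost surely larger for $\z$ than for $\z'$. So $c(\z)>c(\z')$ for some $\vartheta$.

\emph{Step 4: amplification.} Say that two sets $(A_1,A_0)$ are \emph{separated} if some sequence of coins tends uniformly to $1$ on $A_1$ and to $0$ on $A_0$. If $c$ is a coin and $c(\z')<a<c(\z)$, the coins
\[
1-(1-c^k)^{\lceil a^{-k}\rceil},\qquad k\to\infty,
\]
separate a neighbourhood of $\z$ from a neighbourhood of $\z'$.

Let $A_1,A_0$ be compact, with $\z\not\preceq\z'$ for all $\z\in A_1$ and $\z'\in A_0$. For fixed $\z\in A_1$, a finite cover of $A_0$ and the first operation in \eqref{eq:ops} separate a neighbourhood of $\z$ from $A_0$. A finite cover of $A_1$ and the second operation then separate $(A_1,A_0)$.

Since $F$ is isotone, this applies to $A_1=\{F\ge j/n\}$ and $A_0=\{F\le(j-1)/n\}$ for $j=1,\dots,n$. Choose coins $c_j$ that separate these sets with error at most $n^{-2}$, and form the coin
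\[
c=\prod_{j=1}^n\Big(1-\frac{1-c_j}{j}\Big).
\]
Suppose that $(i-1)/n\le F(\z)\le i/n$. Up to errors $n^{-2}$, the factors with $j<i$ equal $1$ and those with $j>i$ equal $(j-1)/j$. The factor with $j=i$ lies in $[(i-1)/i,1]$. Thus $\|c-F\|_\infty\le2/n$, and $F$ is a coin.
\end{proof}

\subsection{Large time behaviour of the sorted population}

Let $h\in\mathcal H$ and, for large $\lambda$, set
\[
\nu(\z)=\frac{\max_Zh-h(\z)}{\lambda x_d(1-e^{-2})}.
\]
The function $1-\nu$ is isotone. By Proposition \ref{pr:sort}, finitely many pulses give the intervals $(-\frac52,-\frac32)$ and $(-\frac12,\frac12)$ masses within $\lambda^{-2}$ of $\nu(\z)$ and $1-\nu(\z)$, uniformly in $\z$. These pulses form the first phase of $u^h_\kappa$. They have finite cost and keep all moments of $X$ and $|Y|$ finite, uniformly in $\z$. We now restart the clock and hold the two groups apart.

Let $\pi(y)=-2$ for $y<-1$ and $\pi(y)=0$ otherwise, and put $\omega(y)=y-\pi(y)$ and $N=(-\frac32,-\frac12)$. Let $P$ be smooth and equal to $\omega^2/2$ outside $N$, with a nondegenerate maximum at $-1$ as its only critical point in $N$. Let $\zeta\in C_c^\infty(N)$ satisfy $0\le\zeta\le1$, $(y+1)\zeta'\le0$, and $\zeta=1$ for $|y+1|\le\frac14$. The second phase is
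\[
v(y,t)=-\lambda P'(y)+4D\zeta(y)\frac{y+1}{R},\qquad R=(y+1)^2+\varepsilon(t),\qquad\varepsilon(t)=\lambda^{-2}e^{-t}.
\]
The last term of $v$ is a barrier that becomes steeper with time. Below, the constants $c,C>0$ do not depend on $\lambda$, $t$ or $\z$.

\paragraph{A Lyapunov function.} Let $\mathcal L=\partial_t+(\phi_\z+v)\partial_y+D\partial_y^2$ and $U=P^4+\zeta/R$. For large $\lambda$,
\begin{equation}\label{eq:lyap}
\mathcal LU\le-c\lambda U+C\lambda^{-3}.
\end{equation}
We check this in three regions.
\begin{itemize}
\item[$a)$] Outside $N$ we have $U=\omega^8/16$ and $\mathcal LU\le-8\lambda U+C(|\omega|^7+\omega^6)$. Young's inequality gives \eqref{eq:lyap}.
\item[$b)$] For $\frac14\le|y+1|\le\frac12$ we have $P'\partial_yU\ge4P^3(P')^2\ge c$. The function $U$ and all terms of $\mathcal LU$ other than $-\lambda P'\partial_yU$ are bounded.
\item[$c)$] For $|y+1|\le\frac14$ we have $U\le C/R$, $\mathcal L(P^4)\le C$ and $(y+1)P'\le-c(y+1)^2$. A direct computation gives
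\[
\mathcal L\frac1R=\frac{\varepsilon-2(y+1)\phi_\z+2\lambda(y+1)P'-2D}{R^2}\le-\frac{D+c\lambda(y+1)^2}{R^2}\le-\frac{c\lambda}{R}.
\]
\end{itemize}

We have $\omega^8\le CU$ everywhere and $v^2\le C\lambda^2U$ on $N$. Hence, for all large $t$ and uniformly in $\z$,
\begin{equation}\label{eq:mom}
\langle\omega^8\rangle\le C\lambda^{-4},\qquad\langle v^2\mathbf 1_N\rangle\le C\lambda^{-2},\qquad\langle X^4\rangle\le C.
\end{equation}
For the last bound, take a smooth nondecreasing $\psi$ that vanishes for $y\le1$ and equals $e^{4y}$ for $y\ge2$, and note that $\mathcal L\psi\le-\psi+C$. The same estimates show that $u^h_\kappa$ is a protocol, with finite cost on bounded time intervals.

\paragraph{The groups do not mix.} By \eqref{eq:lyap}, $\varepsilon(t)(U+C)$ is a nonnegative supermartingale, and it is at least one when $Y=-1$. A trajectory starting within $\frac12$ of $-2$ or of $0$ therefore reaches $-1$ with probability at most $C\lambda^{-2}$. Thus, for all $t$,
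\begin{equation}\label{eq:mass}
\Prob(Y_t<-1)=\nu(\z)+O(\lambda^{-2})=O(\lambda^{-1}).
\end{equation}

\paragraph{Moments.} Let $\chi\in C_c^\infty(\R)$ vanish on $N$ and equal $\omega$ near $-2$ and $0$. Then
\[
\mathcal L\chi=-\lambda\chi+\phi_\z(\pi)+O(|\omega|+\lambda\omega^8),\qquad\mathcal L(\chi^2)=-2\lambda\chi^2+2D+O(|\omega|+\lambda\omega^8).
\]
We take expectations and solve the resulting linear differential equations. By \eqref{eq:mom} and \eqref{eq:mass}, for large $t$,
\[
\langle\omega\rangle=\frac{\phi_\z(0)}{\lambda}+O(\lambda^{-3/2}),\qquad\langle\omega^2\rangle=\frac D\lambda+O(\lambda^{-3/2}).
\]
H\"older's inequality shows that $\langle(|\omega|+\omega^2)\mathbf 1_{Y<-1}\rangle$ and $\langle|\omega|^3(1+X^2)\rangle$ are $o(\lambda^{-1})$. Expanding $X=x_de^{\pi(Y)}e^{\omega(Y)}$, we find
\[
\frac{m}{x_d}=1-(1-e^{-2})\nu(\z)+\frac{\phi_\z(0)+D/2}{\lambda}+o(\lambda^{-1}),\qquad
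\langle u^2\rangle=\frac{x_d^2}{S^2(x_d)}\lambda^2\langle\omega^2\rangle+o(\lambda),
\]
and $\langle(X-x_d)^2\rangle=O(\lambda^{-1})$. By the choice of $\nu$, this is \eqref{eq:expand}. The proof of Theorem \ref{th:main} is complete. \qed

\begin{remark}
The first phase does not contribute to long-run averages. It may be very long and costly, and it may visit volumes far from $x_d$. The protocols $u^h_\kappa$ identify the limit of the model and are not proposed as treatments.
\end{remark}

\section{Consequences for the calibrated growth laws}\label{s:data}

Since $\mathcal H$ is a convex cone, Theorem \ref{th:main} shows that $u_\kappa$ attains $\Lambda_2$ as $\kappa\to0^+$ if and only if $\Cov_\z(b,h)\ge0$ for every $h\in\mathcal H$. We now consider the laws \eqref{eq:Phi}, which are strictly increasing in $x_L$.

\subsection{Carrying capacity and growth rate}

Once $(\mu,\delta)$ is fixed, $b$ and every $h\in\mathcal H$ are nondecreasing functions of $x_L$. Their conditional covariance is then nonnegative, by Chebyshev's association inequality. Consequently,
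\begin{equation}\label{eq:cond}
V_*\ge\mathbb E_\z\big[\Var(b\mid\mu,\delta)\big].
\end{equation}
The right-hand side is positive unless $x_L$ is almost surely a function of $(\mu,\delta)$. Whenever it is positive, the rate $V\asymp\E_p^{-2}$ cannot be improved as $G\to0$, for $p=1$ or $p=2$. If $x_L$ is the only uncertain parameter, then $V_*=\Var_\z b$, and $u_\kappa$ has the optimal constant for $p=2$.

Suppose instead that $\mu$ is the only uncertain parameter and $x_d\ne x_L$. Any two growth laws cross at $x_L$, so every function of $\mu$ is isotone and $V_*=0$. At asymptotically equal effort, the variance left by $u_\kappa$ can then be divided by any prescribed factor.

\subsection{Gompertz and von Bertalanffy growth}

In the Gompertz case $\Phi=\alpha\log(x_L/x)$, two laws are comparable only if they have the same $\alpha$. Every continuous function of $\alpha$ is therefore isotone, and approximating $-\mathbb E[b\mid\alpha]$ shows that \eqref{eq:cond} is an equality. For independent, nondegenerate $\alpha$ and $x_L$ we obtain
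\[
V_*=x_d^2\,\mathbb E_\z[\alpha^2]\Var_\z(\log x_L),\qquad
\frac{\Var_\z b}{V_*}=1+\frac{\Var_\z\alpha}{\mathbb E_\z[\alpha^2]}\,\frac{\big(\mathbb E_\z[\log(x_L/x_d)]\big)^2}{\Var_\z(\log x_L)}.
\]

In \cite{M}, $\alpha$ is uniform on $[0.001,0.03]$ and, in units of $10^5\,\mathrm{mm}^3$, $x_d=0.18$ and $x_L$ has the Beta$(0.705,0.574)$ law on $[0.4,1.1]$. Hence $\Var_\z\alpha/\mathbb E_\z[\alpha^2]>0.22$. Bounding the logarithm by its chord on $[0.4,1.1]$ gives $\mathbb E_\z[\log(x_L/x_d)]>1.35$. Moreover, $\Var_\z x_L<0.054$, and the difference quotients of the logarithm at $\mathbb E_\z[x_L]$ are below $1.76$ on this interval, so $\Var_\z(\log x_L)<0.17$. The asymptotic variance left by $u_\kappa$ is thus more than three times the optimal one.

In the von Bertalanffy case $\Phi=q((x/x_L)^\delta-1)$ with $\delta<0$, the calibration of \cite{M} takes $\delta$, $q$ and $x_L$ independent and nondegenerate, with $x_L>x_d$. Letting $x\to\infty$ shows that $-q$ is isotone. We have $b=x_dq\,\Xi$ with $\Xi=(x_d/x_L)^\delta-1>0$, so $h=-x_dq\,\mathbb E_\z[\Xi]$ belongs to $\mathcal H$. Together with \eqref{eq:cond}, this gives
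\[
0<V_*\le x_d^2\,\mathbb E_\z[q^2]\Var_\z\Xi<\Var_\z b.
\]
In both calibrated models the selective feedback has the optimal rate and a suboptimal constant.

\section*{Conclusions}

For memoryless protocols that concentrate the volume at the target, we have found the exact asymptotic trade-off between worst-case quadratic effort and the variance of the mean volume. The variability that cannot be removed is determined by the pairs of growth laws that are ordered at every volume. For $L^1$ effort we have determined the same trade-off only within a factor $81$, and its exact constant remains open. Our results concern the Fokker-Planck model and long-run averages. They do not cover the Boltzmann-type model before the quasi-invariant limit, or controllers that record the history of the individual patient.

\end{document}
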